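# A Short Proof of Compactness for Finite Unions of Regular Patterns, with and without Adjacent Variables

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A regular pattern is a string of constants and variables in which no variable is repeated. Let $Q$ be a set of at most $k$ regular patterns over an alphabet with at least $\max\{k+2,\,2k-1\}$ constants. Suppose that $Q$ generates every string obtained from a regular pattern $p$ by replacing each variable with one or two constants. Then $p$ is an instance of a single member of $Q$. Sato, Mukouchi and Zheng stated this theorem, with the bound $2k-1$ for $k\ge3$, in 1998. Taketa et al. found an error in the proof and repaired it by a long case analysis. They also showed that $k+2$ constants suffice for patterns without adjacent variables. We give one short, self-contained proof of both theorems. The idea is to disregard substitutions of the form $x:=aa$. The case analysis can then be replaced by counting one letter in one word equation and applying the pigeonhole principle twice.

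**key words:** *regular pattern language, characteristic set, compactness with respect to language containment, combinatorics on words*

## 1. Introduction

Patterns, introduced by Angluin [1], are strings of constants and variables. The language $L(p)$ of a pattern $p$ consists of the strings that result when non-empty constant strings are substituted for its variables. For instance, if $a,b$ are constants and $x,y$ are variables, then $L(axby)$ contains $aabb$ but not $abb$. We write $p\preceq q$ if $p$ results from $q$ by substituting non-empty patterns for variables. A finite set $Q$ of patterns describes the union $L(Q)$ of the languages of its members. We write $P\sqsubseteq Q$ if every $p\in P$ satisfies $p\preceq q$ for some $q\in Q$. This syntactic relation implies $L(P)\subseteq L(Q)$. The question is how large the alphabet $\Sigma$ must be for the converse to hold.

Let $P$ and $Q$ be finite sets of regular patterns with $\sharp Q\le k$. Let $S_2(P)$ be the part of $L(P)$ obtained by substituting strings of length at most two. The main theorems of Taketa et al. [2, Theorems 4, 6 and 7] say that the conditions

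$$S_2(P)\subseteq L(Q),\qquad P\sqsubseteq Q,\qquad L(P)\subseteq L(Q)$$

are equivalent under the bounds in Table 1.

**Table 1** Alphabet sizes that are necessary and sufficient for compactness.

| Patterns | $k=2$ | $k\ge 3$ |
|---|---|---|
| regular | $\sharp\Sigma\ge4$ | $\sharp\Sigma\ge 2k-1$ |
| regular, without adjacent variables | $\sharp\Sigma\ge4$ | $\sharp\Sigma\ge k+2$ |

In this paper we derive all of these equivalences from the definitions by a single argument. Fix a variable $x$ of $p$ and a pattern $q$ with $p\npreceq q$. Call a constant $a$ *heavy* for $q$ if $p\{x:=ab\}\preceq q$ for at least two constants $b$ *other than $a$*. We show that $q$ has at most one heavy constant, unless $q$ has adjacent variables and generalizes none of the patterns $p\{x:=d\}$ with $d\in\Sigma$. The theorems follow by the pigeonhole principle. The argument also covers $k=1$, and in the second row of Table 1 it needs the restriction on adjacent variables only for $Q$.

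The case $k=1$ is due to Mukouchi [3]. Arimura et al. [4] proved compactness for $\sharp\Sigma\ge2k+1$ and used it for learning from positive data. Sato et al. [5] stated the bound $2k-1$, and Uemura and Sato [6] studied the corresponding question for erasing substitutions. Taketa et al. [2] gave counterexamples to Lemma 14 of [5] and supplied a new proof, which is the only correct earlier proof of the optimal bounds that we know. It uses three propositions on word equations, seven lemmas on configurations of strings of length two, a counting lemma with six claims, and four results imported from [5].

We keep the outer frame of [5] and [2], namely the induction on the number of variables and the final count that produces $2k-1$. Our Lemmas 1 and 4 come from [5] and are reproved here. (We number the results of [5] as they are quoted in [2].) The insight that $k+2$ constants suffice for the substitutions of length two belongs to [2, Lemma 11]. Our contribution is the treatment of those substitutions by Lemmas 5 and 6 and the two pigeonhole steps. This takes the place of Propositions 1–3 and Lemmas 4–11 of [2].

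Section 2 fixes notation. Section 3 compares $p$ with one pattern $q$. Section 4 proves the theorem for regular patterns, and Sect. 5 treats patterns without adjacent variables. Each of the last two sections ends with a construction showing that the bounds cannot be lowered.

## 2. Preliminaries

### 2.1 Basic Definitions and Notations

Let $\Sigma$ be a non-empty finite set of *constants* and $X$ an infinite set of *variables* disjoint from $\Sigma$. The letters $a,b,c,d,e,f$ denote constants, and $x,x',y,y'$ denote variables. We write $\varepsilon$ for the empty string, $|w|$ for the length of a string $w$, and $\sharp S$ for the size of a set $S$. Prefixes and suffixes may be empty.

A *pattern* is a string over $\Sigma\cup X$. It is *regular* if no variable occurs in it twice. A *substitution* $\theta$ is a homomorphism of $(\Sigma\cup X)^*$ that fixes each constant and maps each variable to a non-empty pattern. The image of $q$ is written $q\theta$, and $\{x:=w\}$ is the substitution that maps $x$ to $w$ and fixes all other symbols.

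If $p=q\theta$ for some substitution $\theta$, we call $p$ an *instance* of $q$ and write $p\preceq q$. This relation is transitive. Put $L(q)=\{w\in\Sigma^*\mid w\preceq q\}$.

Let $\mathcal{RP}^+$ be the class of non-empty finite sets of regular patterns, and let $\mathcal{RP}^k$ consist of those with at most $k$ members. For $P,Q\in\mathcal{RP}^+$, put $L(Q)=\bigcup_{q\in Q}L(q)$, and write $P\sqsubseteq Q$ if each member of $P$ is an instance of a member of $Q$.

### 2.2 Characteristic Sets and Compactness

For a regular pattern $p$, let $S_2(p)$ be the set of strings obtained by replacing each variable of $p$ with a constant string of length one or two. Put $S_2(P)=\bigcup_{p\in P}S_2(p)$. This is a finite subset of $L(P)$.

**Definition 1:** Let $\mathcal C\subseteq\mathcal{RP}^+$. A finite subset $S$ of a language $L$ is a *characteristic set* of $L$ for $\mathcal C$ if $S\subseteq L(Q)$ implies $L\subseteq L(Q)$ for all $Q\in\mathcal C$. The class $\mathcal C$ has *compactness* (with respect to language containment) if, for every regular pattern $p$ and every $Q\in\mathcal C$ with $L(p)\subseteq L(Q)$, some $q\in Q$ satisfies $L(p)\subseteq L(q)$.

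## 3. Substitutions of Length at Most Two

Throughout this section, $p=p_1xp_2$ and $q$ are regular patterns such that

$$p\npreceq q .$$

We study sets $D$ of short constant strings with $p\{x:=w\}\preceq q$ for all $w\in D$.

Let $m=|q|$. For $0\le i\le j\le m$, let $q(i,j]$ be the substring of $q$ formed by its symbols in positions $i+1,\dots,j$.

### 3.1 Cuts

**Lemma 1** (cf. Sato et al. [5, Lemma 9]): There is no factorization $q=ryr'$ with $y\in X$ such that some prefix of $p_1$ is an instance of $r$ and some suffix of $p_2$ is an instance of $r'$.

**Proof.** Otherwise $p=(r\theta)\,z\,(r'\theta')$ for substitutions $\theta,\theta'$ and a string $z$, which contains $x$ and so is non-empty. Since $q$ is regular, $r$, $y$ and $r'$ share no variable. Using $\theta$ on $r$, $\theta'$ on $r'$ and $y:=z$, we obtain $p\preceq q$, a contradiction. □

**Definition 2:** Let $\alpha,\beta\in\Sigma\cup\{\varepsilon\}$. An integer $i$ with $0\le i\le m$ is an *$(\alpha,\beta)$-cut* if

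$$p_1\alpha\preceq q(0,i]\qquad\text{and}\qquad \beta p_2\preceq q(i,m].$$

It is a *cut* if this holds for some $\alpha,\beta$, and a *full cut* if it holds for some $\alpha,\beta\in\Sigma$. One integer may be a cut for several pairs $(\alpha,\beta)$.

**Lemma 2:**

(i) If $p\{x:=ab\}\preceq q$, then there is an $(a,b)$-cut.

(ii) If $p\{x:=a\}\preceq q$, then there is an $i$ such that the $i$-th symbol of $q$ is $a$, $i-1$ is an $(\varepsilon,a)$-cut, and $i$ is an $(a,\varepsilon)$-cut.

**Proof.** Let $p_1wp_2=q\theta$, where $w=ab$ or $w=a$. By Lemma 1, the displayed occurrence of $w$ does not lie inside the image of one variable of $q$.

If $w=ab$, its two letters therefore lie in the images of two consecutive symbols of $q$, say in positions $i$ and $i+1$. Then $i$ is an $(a,b)$-cut.

If $w=a$, it is the image of a constant of $q$, say in position $i$. Then $p_1=q(0,i-1]\theta$ and $p_2=q(i,m]\theta$, which gives (ii). □

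**Lemma 3:** Let $i$ be an $(\alpha,\beta)$-cut and $j$ an $(\alpha',\beta')$-cut with $i<j$. Then $q(i,j]$ contains no variable. Moreover, it is a suffix of $p_1\alpha'$ and a prefix of $\beta p_2$.

**Proof.** Write $p_1\alpha'=q(0,j]\theta$ and $\beta p_2=q(i,m]\theta'$. Suppose that $q=ryr'$, where the variable $y$ lies in $q(i,j]$. Then $r\theta$ is a proper prefix of $p_1\alpha'$. Since $|\alpha'|\le1$, it is a prefix of $p_1$. Likewise $r'\theta'$ is a suffix of $p_2$. This contradicts Lemma 1.

Hence $q(i,j]$ is a constant string. It is fixed by $\theta$ and $\theta'$, and the second assertion follows. □

### 3.2 $D=\{a,b,c\}$

**Lemma 4** (Sato et al. [5, Lemma 10]): At most two constants $a$ satisfy $p\{x:=a\}\preceq q$.

**Proof.** Suppose that three distinct constants $a,b,c$ do. Name them so that their positions from Lemma 2 (ii) are $i<j<l$, respectively. Write

$$q(i-1,l]=a\,u\,b\,v\,c,$$

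with the displayed $b$ in position $j$, and put $z=ubv$.

By Lemma 3 for the cuts $i-1<j-1<l-1$, both $au$ and $az$ are suffixes of $p_1$. By Lemma 3 for the cuts $i<j<l$, both $vc$ and $zc$ are prefixes of $p_2$. Since $|z|=|u|+|v|+1$, the string $z$ ends with $au$ and begins with $vc$. Its symbol in position $|v|+1$ is therefore both $a$ and $c$, a contradiction. □

### 3.3 $D=\{ab,ac\}$

The equation in the next proof is a relative of the one treated by induction in [2, Proposition 3]. Here the standard device of counting letters is enough.

**Lemma 5:** Let $i<j<l$ be an $(a,b)$-cut, a $(c,d)$-cut and an $(e,f)$-cut, respectively, where $a,\dots,f\in\Sigma$ need not be distinct. Then $b\in\{c,d\}$.

**Proof.** Apply Lemma 3 to each pair of cuts. Since $l-i\ge2$, we can write

- $q(i,j]=uc$, where $u$ is a suffix of $p_1$;
- $q(j,l]=dv$, where $v$ is a prefix of $p_2$;
- $q(i,l]=bze$, where $z$ is both a suffix of $p_1$ and a prefix of $p_2$.

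Comparing lengths gives $|z|=|u|+|v|$. Thus $z$ begins with $v$ and ends with $u$, and so $z=vu$. Consequently,

$$u\,c\,d\,v=b\,v\,u\,e .$$

The letter $b$ occurs equally often on both sides, so it occurs in $cd$. □

**Definition 3:** A constant $a$ is *heavy* for $q$ (with respect to $p$ and $x$) if there are constants $b,c$ such that $a,b,c$ are pairwise distinct, $p\{x:=ab\}\preceq q$ and $p\{x:=ac\}\preceq q$.

**Lemma 6:** Suppose that two distinct constants are heavy for $q$. Then

(i) $q$ has two adjacent variables, and

(ii) $p\{x:=d\}\npreceq q$ for every $d\in\Sigma$.

**Proof.** Full cuts exist by Lemma 2 (i). Let $l$ be the largest one.

Let $a$ be any heavy constant, with $b,c$ as in Definition 3. Choose an $(a,b)$-cut $i$ and an $(a,c)$-cut $j$. After exchanging $b$ and $c$ if necessary, we have $i\le j\le l$. We claim that $j=l$. Suppose instead that $j<l$.

- If $i<j$, then Lemma 5 gives $b\in\{a,c\}$.
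- If $i=j$, then by Lemma 3 the non-empty string $q(j,l]$ is a prefix of both $bp_2$ and $cp_2$, so $b=c$.

Both conclusions contradict Definition 3. Hence $j=l$, and so $p_1a\preceq q(0,l]$.

This holds for two different constants $a$, so $q(0,l]$ ends with a variable. By Lemma 3, no cut is smaller than $l$. In particular $i=j=l$ above, so both $bp_2$ and $cp_2$ are instances of $q(l,m]$. Therefore $q(l,m]$ begins with a variable, which proves (i).

By Lemma 3 again, no cut is larger than $l$. Thus $l$ is the only cut. If $p\{x:=d\}\preceq q$, then Lemma 2 (ii) would give two cuts. This proves (ii). □

The following example shows why Definition 3 disregards the string $aa$.

**Example 1** (cf. [2, Example 2 and Proposition 4]): Let $a\neq b$, $p=yaxby'$ and $q=yaby'$. Then $p\npreceq q$, but $p\{x:=w\}\preceq q$ for $w=ab$ and for every $w\in\Sigma a\cup b\Sigma$. So each of $a$ and $b$ is the first letter of at least two such strings $w$, although both conclusions of Lemma 6 fail. The two strings beginning with $a$ are $aa$ and $ab$, so $a$ is not heavy.

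## 4. Compactness for Sets of Regular Patterns

The next lemma serves both this section and Sect. 5.

**Lemma 7:** Let $k\ge1$, $\sharp\Sigma\ge k+2$ and $Q\in\mathcal{RP}^k$. Assume that at least one of the following holds:

(A) $\sharp\Sigma\ge2k-1$;

(B) no member of $Q$ has two adjacent variables.

Then every regular pattern $p$ with $S_2(p)\subseteq L(Q)$ is an instance of a member of $Q$.

**Proof.** We use induction on the number of variables of $p$. If there are none, then $p\in S_2(p)\subseteq L(Q)$ and we are done.

Otherwise let $x$ be a variable of $p$, and suppose that $p\npreceq q$ for all $q\in Q$. Then Sect. 3 applies to every member of $Q$. For each constant string $w$ of length one or two, we have $S_2(p\{x:=w\})\subseteq S_2(p)$. By the induction hypothesis, we can choose $q_w\in Q$ with

$$p\{x:=w\}\preceq q_w .$$

Fix $a\in\Sigma$. There are at least $k+1$ constants $b\ne a$, so two of them give the same pattern $q_{ab}$. Thus every constant is heavy for some member of $Q$. There are more than $k$ constants, so some $q^*\in Q$ has two heavy constants.

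Under (B), this contradicts Lemma 6 (i).

Under (A), consider the patterns $q_a$ for $a\in\Sigma$. By Lemma 6 (ii), none of them is $q^*$. By Lemma 4, each other member of $Q$ equals $q_a$ for at most two constants $a$. Hence $\sharp\Sigma\le2(k-1)$, a contradiction. □

**Theorem 1:** Let $k\ge1$ and $\sharp\Sigma\ge\max\{k+2,\,2k-1\}$. For $P\in\mathcal{RP}^+$ and $Q\in\mathcal{RP}^k$, the following are equivalent:

$$\text{(i) } S_2(P)\subseteq L(Q),\qquad \text{(ii) } P\sqsubseteq Q,\qquad \text{(iii) } L(P)\subseteq L(Q).$$

**Proof.** Applying Lemma 7 (A) to each $p\in P$ shows that (i) implies (ii). Transitivity of $\preceq$ shows that (ii) implies (iii). Finally, (iii) implies (i) because $S_2(P)\subseteq L(P)$. □

For $k\ge3$ the hypothesis is $\sharp\Sigma\ge2k-1$, which gives [2, Theorem 4]. For $k=2$ it is $\sharp\Sigma\ge4$, which gives [2, Theorem 6]. For $k=1$ we recover Mukouchi's result [3] on regular patterns $p$ and $q$:

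$$\text{if }\sharp\Sigma\ge3\text{ and }L(p)\subseteq L(q),\text{ then }p\preceq q. \tag{1}$$

**Corollary 1:** Under the hypotheses of Theorem 1, $S_2(P)$ is a characteristic set of $L(P)$ for $\mathcal{RP}^k$, and $\mathcal{RP}^k$ has compactness.

**Proof.** The first assertion is the implication from (i) to (iii). The second follows from the implication from (iii) to (ii) with $P=\{p\}$. □

For completeness we verify that $2k-1$ cannot be lowered. The construction is that of Sato et al. [5], as presented in [2, Lemma 13], with one extra pattern when $\sharp\Sigma$ is odd.

**Lemma 8** (Sato et al. [5]): If $3\le\sharp\Sigma\le2k-2$, then $\mathcal{RP}^k$ does not have compactness.

**Proof.** List the constants as $a_1,b_1,\dots,a_h,b_h$, followed by one more constant $c$ if $\sharp\Sigma$ is odd. Put $w_0=\varepsilon$, $w_i=w_{i-1}b_ia_iw_{i-1}$ for $1\le i\le h$, and $w=w_h$. Let $p=ywxwy'$. Let $Q$ consist of

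$$q_0=ywxx'wy',\qquad q_i=y\,a_iw_{i-1}b_i\,y'\quad(1\le i\le h),$$

together with $ycy'$ if $\sharp\Sigma$ is odd. Then $\sharp Q=\lceil\sharp\Sigma/2\rceil+1\le k$.

For each $i\ge1$, the string $w$ begins with $w_{i-1}b_i$ and ends with $a_iw_{i-1}$. So $p\{x:=a_i\}$ and $p\{x:=b_i\}$ are instances of $q_i$. If $c$ exists, then $p\{x:=c\}\preceq ycy'$. Substituting any longer string for $x$ gives an instance of $q_0$. Hence $L(p)\subseteq L(Q)$.

On the other hand, $p$ is shorter than $q_0$ and does not contain $c$. For $i\ge1$, the string $w$ consists of copies of $w_i$ separated by strings $b_ja_j$ with $j>i$. Each occurrence of $a_iw_{i-1}$ in $w$ ends one of these copies, so it is not followed by $b_i$. Thus $p\npreceq q_i$. By (1), no $q\in Q$ satisfies $L(p)\subseteq L(q)$. □

## 5. Regular Patterns without Adjacent Variables

Following [2], a regular pattern is called *NAV* if no two of its variables are adjacent. Let $\mathit{NAV}\mathcal{RP}^k$ be the class of non-empty sets of at most $k$ NAV patterns.

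**Theorem 2:** Let $k\ge1$ and $\sharp\Sigma\ge k+2$. For $P\in\mathcal{RP}^+$ and $Q\in\mathit{NAV}\mathcal{RP}^k$, conditions (i), (ii) and (iii) of Theorem 1 are equivalent.

**Proof.** Repeat the proof of Theorem 1, using Lemma 7 (B). □

This contains [2, Theorem 7], in which the members of $P$ are also assumed to be NAV. The proof of Corollary 1 now gives the following.

**Corollary 2:** Under the hypotheses of Theorem 2, $S_2(P)$ is a characteristic set of $L(P)$ for $\mathit{NAV}\mathcal{RP}^k$, and $\mathit{NAV}\mathcal{RP}^k$ has compactness.

The necessity of $k+2$ constants is stated in [2, Lemma 14]. We prove it by extending Example 3 of [2] to all $k$.

**Lemma 9:** If $k\ge2$ and $\sharp\Sigma\le k+1$, then neither $\mathit{NAV}\mathcal{RP}^k$ nor $\mathcal{RP}^k$ has compactness. This remains true if $p$ in Definition 1 is required to be NAV.

**Proof.** Suppose first that $\sharp\Sigma\ge3$. Choose constants $a\ne b$ and put

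$$p=yaxby',\qquad Q=\{yaby'\}\cup\{ycy'\mid c\in\Sigma\setminus\{a,b\}\}.$$

These patterns are NAV, and $\sharp Q=\sharp\Sigma-1\le k$. A constant string $awb$ contains either the substring $ab$ or a constant other than $a$ and $b$. Hence $L(p)\subseteq L(Q)$. Since $p$ contains neither, it is an instance of no member of $Q$. By (1), no $q\in Q$ satisfies $L(p)\subseteq L(q)$.

For $\Sigma=\{a,b\}$, take $p=xa$ and $Q=\{ax,bx\}$. For $\Sigma=\{a\}$, take $p=x$ and $Q=\{a,ax\}$. In both cases $L(p)$ is contained in $L(Q)$ but in neither of the two languages separately. □

Corollaries 1 and 2 and Lemmas 8 and 9 together establish every entry of Table 1.

## 6. Conclusion

We have given a common proof of the characteristic set and compactness theorems of Sato et al. [5] and Taketa et al. [2], with the optimal alphabet sizes. The proof also shows where each bound comes from. With $k+2$ constants, the pigeonhole principle forces some pattern in any counterexample $Q$ to have two heavy constants. That pattern has adjacent variables, which settles the NAV case. It also covers no substitution of length one. The other patterns, at most $k-1$ in number, cover at most two such substitutions each, so $2k-1$ constants settle the general case.

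## References

[1] D. Angluin, "Finding Patterns Common to a Set of Strings," Journal of Computer and System Sciences, 21(1):46–62, 1980.

[2] N. Taketa, T. Uchida, T. Shoudai, S. Matsumoto, Y. Suzuki and T. Miyahara, "Compactness of Finite Unions of Regular Patterns and Regular Patterns without Adjacent Variables," manuscript.

[3] Y. Mukouchi, "Characterization of Pattern Languages," in Proc. ALT '91, Ohmsha, pp. 93–104, 1991.

[4] H. Arimura, T. Shinohara and S. Otsuki, "Finding Minimal Generalizations for Unions of Pattern Languages and Its Application to Inductive Inference from Positive Data," in Proc. STACS '94, Springer LNCS 775, pp. 649–660, 1994.

[5] M. Sato, Y. Mukouchi and D. Zheng, "Characteristic Sets for Unions of Regular Pattern Languages and Compactness," in Proc. ALT '98, Springer LNAI 1501, pp. 220–233, 1998.

[6] J. Uemura and M. Sato, "Compactness and Learning of Classes of Unions of Erasing Regular Pattern Languages," in Proc. ALT 2002, Springer, 2002.
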